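# HOPE: History-wise Optimistic and Pessimistic Exploration for Reinforcement Learning with Participation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning usually bounds the expected cost of an episode as seen from its first step. We study the stronger requirement that the expected remaining cost stay within budget after every history of every learning episode. This is the participation constraint of a user who may quit at any time. Planning under such constraints is understood, but the only learning guarantee we know for them has regret of order $K^{2/3}$ over $K$ episodes and permits violations.

We give a polynomial-time algorithm, HOPE, that uses a baseline policy with safety margin $\gamma$ and, with high probability, violates no constraint. With $S$ states, $A$ actions and horizon $H$, its regret is
$$\tilde O\Big(\frac H\gamma\sqrt{H^3SAK}+e^{2\rho/\gamma}\frac{H^5SA}{\gamma^2}\Big),$$
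where $\rho$ bounds the excess of the baseline's certified cost over the least achievable cost. We prove that the first term is optimal and that an exponential term is unavoidable. For $\rho=O(\gamma)$, the algorithm is minimax optimal up to logarithms for every $K$.

## 1 Introduction

A constrained Markov decision process (CMDP) limits the expected total cost of a policy [1]. A feasible policy may still enter states from which its expected cost is far over budget, provided that other trajectories compensate [11]. This is unacceptable when the cost is borne by someone who watches the episode unfold. A driver on a ride-hailing platform, for example, leaves once the rest of the shift is expected to lose money.

Zhang, Cheng and Conitzer [21, 22] model such situations by *participation constraints*, with one constraint for each history. They compute optimal policies in polynomial time when the model is known. Can all these constraints be honored while the model is being learned, and at what cost in regret? To our knowledge, this question has been open.

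For a single constraint at the initial state, the DOPE algorithm of Bura et al. [7] shows how to proceed. It adds an uncertainty penalty to the constraint cost and treats the model optimistically. It then adds a second dose of optimism, an objective bonus of about $H/\gamma$ times the penalty. The proof mixes the optimal policy with the baseline and shows that the bonus pays for the mixture.

This argument breaks when the constraints are nested. Mixing with the baseline at a late step can raise the cost seen by every earlier constraint, while also lowering the probability of collecting the bonus. The earlier steps must then mix as well, and the effect compounds.

We show that this compounding is real: a strictly safe baseline does not guarantee polynomial regret. We also show that its effect can be confined to an additive term. Our algorithm, HOPE, uses the bonus of DOPE at two scales, depending on the size of the penalty. A convex potential on the Lagrange multiplier shows that this bonus pays for all the constraints at once.

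Safety after every history also requires a valid confidence interval at each individual state-action pair. Uniform concentration would supply these at the price of a factor $\sqrt S$. We avoid that factor with a validation sample that reveals very few bits about each pair. Table 1 compares the results.

**Table 1.** Logarithms and terms independent of $K$ are omitted. For HOPE, these include the exponential term. The result of [10] does not assume a baseline.

| Algorithm | Constraint imposed | Zero violation | Regret |
|---|---|---|---|
| OptPess-LP [13] | at the start | yes | $\gamma^{-1}H^3\sqrt{S^3AK}$ |
| DOPE [7] | at the start | yes | $\gamma^{-1}H^3S\sqrt{AK}$ |
| Yu et al. [20] | at the start | yes | $\gamma^{-1}H^{2.5}S\sqrt{AK}$ |
| Gan et al. [10] | after every history | no | $\mathrm{poly}\cdot K^{2/3}$ |
| **HOPE** | after every history | yes | $\gamma^{-1}H^{2.5}\sqrt{SAK}$ |
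| **Lower bound** | after every history | yes | $\gamma^{-1}H^{2.5}\sqrt{SAK}$ |

**Related Work:**

**Safe exploration:** Scaling a bonus by the inverse safety margin goes back to constrained bandits [16] and was brought to CMDPs in [13, 7]. Later work treats sharper bounds [20], linear models [12] and adversarial losses [18, 24]. These papers constrain only the value at the initial state. Step-wise constraints [2, 17, 25] restrict the immediate cost, so feasibility at one step does not depend on how the policy randomizes later.

**Learning with incentives:** The closest result is that of Gan et al. [10]. In a more general principal-agent model, they obtain regret $\tilde O(K^{2/3})$ for both parties, so the agent's constraints hold only approximately. Bernasconi et al. [5] show that exact persuasiveness cannot in general be maintained while learning. Wu et al. [19] combine optimism and pessimism for myopic agents.

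**Techniques:** Using a multiplier as the memory of a policy comes from recursive contracts [14]. Reusing a holdout sample through short transcripts is due to [6, 9]. The union bound over sequences of sample sizes is the profile argument of [23]. Our variance calculation follows the approach of [4, 23], and the first lower-bound construction adapts [3, 8].

**Notations:** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $Pf=\sum_sP(s)f(s)$. The symbol $\lesssim$ hides a universal constant.

## 2 Preliminaries and Problem Formulation

### 2.1 Markov Decision Process with Participation Constraints

An episode has $H$ steps and starts at a fixed state $s_1$. There are $S$ states and $A$ actions. We call $x=(h,s,a)$ a *pair at step $h$*, and let $D=SAH$ be the number of pairs. Each pair has a known objective cost $r(x)\in[0,1]$, a known constraint cost $c(x)\in[0,1]$, and an unknown next-state distribution $P_x$.

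Policies may be randomized and history dependent. For a history $\eta=(s_1,a_1,\dots,s_h)$ of positive probability under $\pi$, and for $l\in\{r,c\}$, define
$$V_l^\pi(\eta)=\mathbb E^\pi\Big[\sum_{\tau=h}^Hl(\tau,s_\tau,a_\tau)\,\Big|\,\eta\Big].$$
Given known thresholds $\bar C_h(s)$, a policy is **safe** if
$$V_c^\pi(\eta)\le\bar C_h(s_h)\quad\text{for every $h$ and every such history $\eta$.}\tag{1}$$
Let $V^*$ be the infimum of $V_r^\pi(s_1)$ over safe policies.

To recover the model of [21, 22], suppose that a user receives utility $1-2c(x)$ and take $\bar C_h(s)=(H-h+1)/2$. Then (1) says that the user's expected onward utility is never negative. The usual CMDP is the case in which all thresholds after the first step are vacuous.

### 2.2 Reinforcement Learning with Safety after Every History

In each episode $k\in[K]$, the learner selects a policy $\pi_k$ and observes a trajectory. With high probability, all of $\pi_1,\dots,\pi_K$ must be safe. The regret is
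$$R(K)=\sum_{k=1}^K\big(V_r^{\pi_k}(s_1)-V^*\big).$$
For a Markov policy $\pi$, let $V^\pi_{c,h}(s)$ be its expected constraint cost from state $s$ at step $h$.

**Assumption 1 (Baseline policy).** The learner is given a Markov policy $\pi_b$, numbers $C^b_h(s)\in[0,H]$, and parameters $\gamma\in(0,H]$ and $\rho\in[0,H]$ such that, for all $h$ and $s$,
$$V^{\pi_b}_{c,h}(s)\le C_h^b(s)\le\bar C_h(s)-\gamma,\qquad C_h^b(s)\le\min_\pi V^\pi_{c,h}(s)+\rho .$$

**Remark 2.** The first condition is the baseline assumption of [7, 13], imposed at each state. Theorem 4 shows that regret becomes linear as $\gamma\to0$. The second condition restricts nothing, since $\rho=\max_{h,s}C^b_h(s)$ always satisfies it. A cost-free stopping action has $\rho=0$. A baseline that uses at most half of a common budget allows $\rho\le\gamma$.

## 3 Algorithm and Performance Guarantee

Let $K\ge2$ and $\delta\in(0,1)$. Define two bonus scales and a grid of multipliers:
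$$B=\frac H\gamma,\qquad\bar B=Be^{2+2\rho/\gamma},\qquad\Lambda=\{0\}\cup\Big(\big\{K^{-1}(1+1/K)^i:i\ge0\big\}\cap[0,\bar B]\Big).$$
Also set
$$J=\lceil\log_2K\rceil,\qquad\ell=\big\lceil\log_2\big(32DK|\Lambda|(K+1)^J/\delta\big)\big\rceil,\qquad L=\log(2DKB/\delta).$$
Then $|\Lambda|\lesssim K(B+\log K)$ and $\ell\lesssim L^2$.

HOPE works in rounds of two episodes that use the same policy. The first episode supplies *training* data and the second supplies *validation* data. Let $N_t(x)$ and $\tilde N_t(x)$ be the numbers of visits of each kind to $x$ before round $t$.

**Plans.** A plan is computed backward in $h$. For each $(h,s)$ and $\lambda\in\Lambda$, it holds a pessimistic constraint value $y_h(s,\lambda)\in[0,H]$ and an optimistic objective value $v_h(s,\lambda)\in[-\bar BH,H-h+1]$. Both vanish at $h=H+1$. Let
$$\mathcal F_h=\{y_h(\cdot,\lambda),\,v_h(\cdot,\lambda):\lambda\in\Lambda\}.$$
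The range parameter of $f\in\mathcal F_h$ is $M_f=H$ for the $y$-functions and $M_f=2\bar BH$ for the $v$-functions.

Each pair $x$ has a sample size $n_x$ and a confidence level $\mu_x$. Let $\hat P_xf$ and $\hat\sigma_x(f)$ be the sample mean and standard deviation of $f$ on the first $n_x$ training transitions from $x$. The variance is normalized by $n_x-1$. Define $\tilde P_xf$ and $\tilde\sigma_x(f)$ in the same way from the first $n_x$ validation transitions. The confidence width is
$$\beta_x(f)=\min\{M_f,\ \phi_{\mu_x}(\hat\sigma_x(f))\},\qquad\text{where}\quad\phi_\theta(\sigma)=2\sigma\sqrt{\frac\theta{n_x}}+\frac{4M_f\theta}{n_x}.$$
If $n_x=0$, take $\hat P_x$ uniform and $\beta_x(f)=M_f$.

At $(h,s)$, the planner chooses among *options* $o$, each with two values $(y_o,v_o)$.

- The baseline option follows $\pi_b$ for the rest of the episode. Its values are $(C^b_h(s),\,H-h+1)$.
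- The option $(a,\lambda')$, with $\lambda'\in\Lambda$, takes action $a$ and continues with multiplier $\lambda'$.

For the second kind, write $x=(h,s,a)$, $y'=y_{h+1}(\cdot,\lambda')$ and $v'=v_{h+1}(\cdot,\lambda')$. Its values are
$$\begin{aligned}y_o&=\min\{H,\ c(x)+\hat P_xy'+\beta_x(y')\},\\ v_o&=\max\{-\bar BH,\ r(x)+\hat P_xv'-\beta_x(v')-b(\beta_x(y'))\}.\end{aligned}\tag{2}$$
As in DOPE, there are three corrections. The term $\beta_x(y')$ is pessimism about the constraint, $\beta_x(v')$ is optimism about the model, and $b$ is the bonus that pays for the pessimism:
$$b(\beta)=\begin{cases}9B\beta,&\beta\le\gamma/(6H),\\3\bar B\beta,&\beta>\gamma/(6H).\end{cases}$$

For each $\lambda\in\Lambda$, let $q_h(\cdot|s,\lambda)$ solve the following linear program over distributions on options, with a fixed rule for ties:
$$\min_q\ \mathbb E_{o\sim q}[v_o+\lambda y_o]\quad\text{s.t.}\quad\mathbb E_{o\sim q}[y_o]\le\bar C_h(s).\tag{3}$$
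The baseline option makes (3) feasible in every round. The values $y_h(s,\lambda)$ and $v_h(s,\lambda)$ are the means of $y_o$ and $v_o$ under the solution.

The policy of the plan starts with $\lambda_1=0$ and draws an option from $q_h(\cdot|s_h,\lambda_h)$ at step $h$. After drawing $(a,\lambda')$, it plays $a$ and sets $\lambda_{h+1}=\lambda'$.

**Validation.** The validation transitions enter only through the test
$$|\hat P_xf-\tilde P_xf|+\phi_\ell(\tilde\sigma_x(f))\le\phi_{\mu_x}(\hat\sigma_x(f))\quad\text{for all }f\in\mathcal F_{h+1}.\tag{4}$$

**Algorithm 1: HOPE**

Initialize $\mu_x=1$ for all $x$. For rounds $t=1,\dots,\lceil K/2\rceil$:

1. Let $n_x$ be the largest element of $\{0,\ell,2\ell,4\ell,\dots,2^{J-1}\ell\}$ that is at most $N_t(x)/4$.
2. If $\tilde N_t(x)<n_x$ for some $x$, *abort* and use $\pi_b$ in all remaining episodes.
3. For $h=H,\dots,1$:
   - At each pair $x$ at step $h$ with $n_x>0$, double $\mu_x$ while (4) fails and $\mu_x<2^J$.
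   - Compute (2), and solve (3) for all $s$ and $\lambda$.
4. Run the policy of the plan for one training episode and, if an episode remains, one validation episode.

The algorithm uses $\mathrm{poly}(S,A,H,K,H/\gamma)$ arithmetic operations. Our main result is the following.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, every policy used by HOPE satisfies (1), and
$$R(K)\lesssim\min\Big\{\frac H\gamma\sqrt{H^3SAKL^3}+e^{2\rho/\gamma}\frac{H^5SAL^3}{\gamma^2},\ \ e^{2\rho/\gamma}\frac H\gamma\sqrt{H^3SAKL^3}\Big\}.$$

The leading term and an exponential term are both necessary.

**Theorem 4.** Let $S\ge5$, $A\ge3$, $H\ge4$, $0<\gamma\le H/24$ and $0\le\rho\le H$. Put $m=\lfloor\min\{\rho/(6\gamma),H/2\}\rfloor$. Suppose that, on every instance satisfying Assumption 1 with these parameters, an algorithm uses only safe policies with probability at least $13/14$. Then on some such instance, with probability at least $1/14$,
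$$R(K)\gtrsim\min\Big\{HK,\ \frac H\gamma\sqrt{H^3SAK}+H2^m\Big\}.$$

Regret never exceeds $HK$. Hence, for $\rho=O(\gamma)$, the minimax regret is $\tilde\Theta(\min\{HK,(H/\gamma)\sqrt{H^3SAK}\})$ for all $K$. In the wider range $\rho\le\gamma H$, a bound of the form $\mathrm{poly}(S,A,H,1/\gamma)\cdot\tilde O(\sqrt K)$ is attainable exactly when $\rho/\gamma$ is at most logarithmic in those parameters.

## 4 Analysis

This section states the four steps behind Theorem 3. Their proofs are in Appendix B.

### 4.1 Preliminaries

Let $\sigma_x(f)$ be the standard deviation of $f$ under $P_x$. A plan is **accurate** if
$$|\hat P_xf-P_xf|\le\beta_x(f)$$
for all $h$, all pairs $x$ at step $h$, and all $f\in\mathcal F_{h+1}$. It **has weights** $w(x)\in[0,1]$ if, for the same $x$ and $f$,
$$\beta_x(f)\le9\sigma_x(f)\sqrt{w(x)}+89M_fw(x).\tag{5}$$
Let $p_t(x)$ be the probability that the policy of round $t$ visits $x$.

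### 4.2 Accuracy of the Plans

The functions in $\mathcal F_{h+1}$ depend on past data, so the training sample at a particular pair may be overfitted. The validation sample at that pair influences the algorithm only through at most $J$ doubling times. It therefore remains reliable, and the test raises $\mu_x$ where necessary. A separate counting argument shows that $\mu_x$ is polylogarithmic on average over the pairs.

**Proposition 5.** With probability at least $1-\delta$, HOPE never aborts, all its plans are accurate, and they have weights $w_t$ satisfying
$$\sum_t\sum_xp_t(x)w_t(x)\lesssim DL^3.$$

### 4.3 Safety Guarantee

The program (3) enforces the pessimistic constraint for every value of the policy's memory. Safety therefore holds even for a user who observes that memory.

**Proposition 6.** The policy of an accurate plan is safe.

### 4.4 Regret Analysis

The central step is to show that the bonus compensates for all the tightened constraints together. We compare the planner with an arbitrary safe policy at every multiplier $\lambda$. The planner is allowed a deficit of about $\gamma\lambda\log(\lambda/B)$ when $\lambda>B$, and none otherwise. This allowance is preserved by (3), and it vanishes at the initial multiplier $\lambda_1=0$.

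**Lemma 7 (Optimism).** An accurate plan of HOPE satisfies $v_1(s_1,0)\le V^*$.

It remains to bound the total correction collected by the policy.

**Lemma 8.** Consider an accurate plan with weights $w$, policy $\pi$ and visit probabilities $p$. With $Y=\sum_xp(x)w(x)$,
$$V_r^\pi(s_1)-v_1(s_1,0)\lesssim\min\big\{BH\sqrt Y+\bar BBH^2Y,\ \ \bar BH(\sqrt Y+Y)\big\}.$$

Theorem 3 follows by summing over the rounds.

**Limitations:** We treat finite models with one constraint cost, and the learner must know $K$, $\gamma$ and $\rho$. The exponents in Theorems 3 and 4 agree only up to a constant factor, and only when $\rho/\gamma=O(H)$. The constraints concern conditional expectations, so they do not bound realized costs. We report no experiments.

## 5 Conclusion

Participation constraints can be honored exactly throughout learning, with the optimal leading regret $\tilde\Theta((H/\gamma)\sqrt{H^3SAK})$. Once the estimates are precise, the bonus scale that DOPE uses for one constraint suffices for all histories together. Before that point, nested constraints can delay exploration for exponentially long. The length of this delay is governed by the ratio of the baseline's excess cost to its safety margin.

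## Appendix A: Useful Technical Results

Let $f$ take values in an interval of length $M_f$, with mean $Pf$ and standard deviation $\sigma$. Call a sample of size $n\ge2$ **$\theta$-good for $f$** if its mean and standard deviation satisfy
$$|\hat Pf-Pf|\le\sigma\sqrt{2\theta/n}+M_f\theta/n,\qquad|\hat\sigma-\sigma|\le2M_f\sqrt{\theta/n}.$$
Goodness is preserved when $\theta$ increases. Since $2\sqrt2+1\le4$, it implies
$$|\hat Pf-Pf|\le\phi_\theta(\hat\sigma).\tag{6}$$

**Lemma 9.** For fixed $f$, an i.i.d. sample from $P$ is $\theta$-good with probability at least $1-4e^{-\theta}$.

*Proof.* By Bernstein's inequality, the first condition fails with probability at most $2e^{-\theta}$. Theorem 10 of [15] states that each of $\hat\sigma-\sigma$ and $\sigma-\hat\sigma$ exceeds $M_f\sqrt{2\theta/(n-1)}$ with probability at most $e^{-\theta}$. Finally, $2/(n-1)\le4/n$. ∎

**Lemma 10.** With probability at least $1-\delta/2$, HOPE never aborts, and every pair satisfies
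$$\sum_t\frac{p_t(x)}{N_t(x)+1}\lesssim L.$$

*Proof.* Fix $x$. Given the past, the two episodes of round $t$ visit $x$ independently, each with probability $p=p_t(x)$. Since $(1+p/2)(1-p/2)\le1$, the process $(3/2)^{N_t(x)}2^{-\tilde N_t(x)}$ is a nonnegative supermartingale.

By Ville's inequality, it stays below $4D/\delta\le2^\ell$ with probability at least $1-\delta/(4D)$. In that case $\tilde N_t(x)\ge N_t(x)/2-\ell$ for all $t$. Whenever $n_x>0$, this is at least $2n_x-\ell\ge n_x$, so $x$ causes no abort.

Next, let $Z_t$ be the indicator of a training visit to $x$ in round $t$, divided by $N_t(x)+1$. Then $\sum_tZ_t\le1+\log K$. Any $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying this conditionally and using Markov's inequality gives, with probability at least $1-\delta/(4D)$,
$$\sum_t\frac{p_t(x)}{N_t(x)+1}\le2\sum_tZ_t+2\log\frac{4D}\delta.$$
A union bound over the pairs finishes the proof. ∎

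## Appendix B: Proof of the Main Results

### B.1 Proof of Proposition 5

For each pair $x$, draw in advance two infinite lists of independent samples from $P_x$. The $i$th training visit to $x$ uses the $i$th entry of the training list, and likewise for validation. Draw the policy's internal randomness for each episode in advance as well. This leaves the law of the interaction unchanged.

Define an *ideal run* that omits the validation episodes, never aborts, and reads the first $n_x$ entries of each validation list directly. Until HOPE aborts, the two runs have identical plans and training episodes. The next two lemmas concern the ideal run.

**Lemma 11.** With probability at least $1-\delta/4$, in every round and at every pair $x=(h,s,a)$ with $n_x>0$, the validation sample is $\ell$-good for all $f\in\mathcal F_{h+1}$.

*Proof.* Fix $x$. A *script* is a nondecreasing sequence in $\{1,2,4,\dots,2^J\}$ indexed by the rounds. It is determined by the first round, if any, in which it reaches each level. There are therefore at most $(K+1)^J$ scripts.

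For a fixed script, modify the ideal run by setting $\mu_x$ according to the script and skipping the test at $x$. The modified run never reads the validation list of $x$. Its sample sizes and functions are thus independent of that list, and Lemma 9 applies to them.

A union bound over pairs, scripts, rounds and functions gives failure probability at most
$$D\,(K+1)^J\,K\cdot2|\Lambda|\cdot4e^{-\ell}\le\delta/4.$$
For each $x$, the ideal run coincides with the modified run whose script is its own sequence of values of $\mu_x$. The claim follows. ∎

**Lemma 12.** With probability at least $1-\delta/4$, there are numbers $\xi_x\ge0$ with $\sum_x\xi_x\lesssim DL^2$ such that, in every round and at every pair $x=(h,s,a)$ with $n_x>0$, the training sample is $\xi_x$-good for all $f\in\mathcal F_{h+1}$.

*Proof.* A *configuration* is a vector $z=(n_x,\mu_x)_x$. It has $2D$ coordinates, each with $J+1$ possible values. For fixed $z$, equations (2) and (3) define function families $\mathcal F_{h+1}(z)$ that depend only on the training lists at steps after $h$.

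The configurations of successive plans increase coordinatewise. Hence they lie on a maximal chain, which is a path from the smallest configuration to the largest that raises one coordinate by one level at a time. There are at most $(2D)^{2DJ}$ maximal chains, each with $2DJ+1$ elements.

Fix such a chain $\Gamma$, and put $Q=8J(2DJ+1)|\Lambda|$. For $x$ at step $h$, let $\xi_x^\Gamma$ be the least $\theta\ge\log Q$ such that, at all $J$ positive sample sizes, the training sample of $x$ is $\theta$-good for every function in $\bigcup_{z\in\Gamma}\mathcal F_{h+1}(z)$.

Condition on the training lists at steps after $h$. The variables $\xi_x^\Gamma$ at step $h$ are then independent. By Lemma 9, each exceeds $\log Q+u$ with probability at most $e^{-u}$, so the conditional mean of $\exp(\xi^\Gamma_x/2)$ is at most $2\sqrt Q$. Integrating out the steps in the order $1,\dots,H$ gives
$$\mathbb E\exp\Big(\frac12\sum_x\xi_x^\Gamma\Big)\le(2\sqrt Q)^D.$$

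By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all maximal chains satisfy
$$\sum_x\xi_x^\Gamma\le D\log(4Q)+4DJ\log(2D)+2\log(4/\delta)\lesssim DL^2.$$
Take a chain that contains the configurations of the run. ∎

*Proof of Proposition 5.* Work on the events of Lemmas 10–12, which hold together with probability at least $1-\delta$. HOPE then has the same plans as the ideal run.

We first check accuracy. The bound $|\hat P_xf-P_xf|\le M_f$ always holds. If $n_x=0$, or if $\mu_x=2^J\ge n_x$, then $\beta_x(f)=M_f$. Otherwise (4) holds, and Lemma 11 with (6) gives $|\hat P_xf-P_xf|\le\phi_{\mu_x}(\hat\sigma_x(f))$.

We next bound the confidence levels. Put $m_x=\xi_x+\ell$. In every test at $x$, both samples are $m_x$-good, so $\tilde\sigma\le\hat\sigma+4M_f\sqrt{m_x/n_x}$. By (6), the left side of (4) is at most
$$\phi_{m_x}(\hat\sigma)+2\phi_{m_x}(\tilde\sigma)\le6\hat\sigma\sqrt{\frac{m_x}{n_x}}+\frac{28M_fm_x}{n_x}\le\phi_{9m_x}(\hat\sigma).$$
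No doubling occurs once $\mu_x\ge9m_x$, so $\mu_x\le18m_x$ throughout. Substituting $\hat\sigma\le\sigma_x(f)+2M_f\sqrt{m_x/n_x}$ gives
$$\beta_x(f)\le9\sigma_x(f)\sqrt{m_x/n_x}+89M_fm_x/n_x.$$
Since also $\beta_x(f)\le M_f$, inequality (5) holds with $w_t(x)=\min\{1,m_x/n_x\}$, read as $1$ when $n_x=0$.

If $N_t(x)\ge4\ell$, then $n_x\ge N_t(x)/8$. Otherwise $N_t(x)+1\le4m_x$. In both cases $w_t(x)\le16m_x/(N_t(x)+1)$. Lemma 10 now yields
$$\sum_{t,x}p_t(x)w_t(x)\lesssim L\sum_xm_x\lesssim DL^3.\qquad∎$$

### B.2 Proof of Proposition 6

Condition on the history and on the options drawn before step $h$. If the policy has already switched to $\pi_b$, its expected remaining constraint cost is at most $C^b_h(s_h)\le\bar C_h(s_h)$.

Otherwise, we claim that this cost is at most $y_h(s_h,\lambda_h)$, and argue by backward induction. The baseline option costs at most its value $y_o$. By the induction hypothesis, the option $(a,\lambda')$ costs at most $\min\{H,c(x)+P_xy'\}$, which is at most $y_o$ by accuracy. Averaging over options proves the claim.

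By (3), $y_h(s_h,\lambda_h)\le\bar C_h(s_h)$. Averaging over the earlier options, given the history, proves (1). ∎

### B.3 Proof of Lemma 7

For $\lambda\ge0$, define the potential
$$\Psi(\lambda)=\sup_{u\ge B}\big\{H-\gamma u+\gamma\lambda\log(u/B)\big\}.\tag{7}$$
The supremum is attained at $u=\lambda\vee B$. Thus $\Psi$ vanishes on $[0,B]$, and it is convex and nondecreasing with $\Psi'(\lambda)=\gamma\log((\lambda\vee B)/B)$. Taking $u=eB$ shows that
$$\Psi(\lambda)\ge\gamma(\lambda-3B)_+.\tag{8}$$
Let $\alpha_h=1-(h-1)/(2H)$, which lies in $[1/2,1]$ for $h\in[H+1]$.

Fix a safe policy $\pi$. For a positive-probability history $\eta$ ending at $(h,s)$, write $R=V_r^\pi(\eta)$ and $C=V_c^\pi(\eta)$. We prove by backward induction that
$$v_h(s,\lambda)+\lambda y_h(s,\lambda)\le R+\lambda C+\alpha_h\Psi(\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{9}$$
The lemma follows by taking $h=1$, $\lambda=0$ and the infimum over $\pi$.

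At $h=H+1$, inequality (9) is trivial. Assume it at $h+1$, and let $\omega(u)=\min_o(v_o+uy_o)$, where $o$ ranges over the options at $(h,s)$.

**Claim 1:** For every real $u\in[0,\bar B]$, we have $\omega(u)\le R+uC+\alpha_h\Psi(u)$.

*Proof of Claim 1.* Let $\lambda'$ be the largest grid point not exceeding $u$, so that $u-\lambda'\le(u\vee1)/K$. Let $a$ be an action that $\pi$ takes with positive probability after $\eta$. Let $R_a$ and $C_a$ be its expected remaining costs given that action. It suffices to show that the option $o=(a,\lambda')$ satisfies
$$v_o+uy_o\le R_a+uC_a+\alpha_h\Psi(u),\tag{10}$$
because averaging over $a$ then gives the claim.

If $v_o=-\bar BH$, the left side of (10) is nonpositive and we are done. Otherwise, put $\beta=\beta_x(y')$, and note that $\beta\ge H/K$ because $n_x\le K$. Accuracy gives
$$v_o\le r(x)+P_xv'-b(\beta),\qquad y_o\le c(x)+P_xy'+2\beta.$$
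Also $(u-\lambda')y_o\le(u\vee1)\beta$. Applying the induction hypothesis to each possible next state, we obtain
$$v_o+uy_o\le R_a+\lambda'C_a+\alpha_{h+1}\Psi(\lambda')+3(u\vee1)\beta-b(\beta).$$

If $\beta>\gamma/(6H)$, the last two terms have a nonpositive sum. If $\beta\le\gamma/(6H)$, then $B\ge1$ and (8) bound their sum by
$$3\beta(u-3B)_+\le\frac{\Psi(u)}{2H}.$$
Since $\lambda'\le u$ and $\alpha_h=\alpha_{h+1}+1/(2H)$, inequality (10) follows.

**Claim 2:** Inequality (9) holds at step $h$.

*Proof of Claim 2.* Abbreviate $\bar C=\bar C_h(s)$ and $C^b=C^b_h(s)$. Let $g=\bar C-C$, which is nonnegative because $\pi$ is safe. Linear programming duality for (3) gives
$$v_h(s,\lambda)+\lambda y_h(s,\lambda)=\sup_{u\ge\lambda}\{\omega(u)-(u-\lambda)\bar C\}.$$
It is therefore enough to show, for every $u\ge\lambda$, that
$$E(u):=\omega(u)-(u-\lambda)\bar C-R-\lambda C\le\alpha_h\Psi(\lambda).$$

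We have two bounds on $E(u)$. The baseline option gives $\omega(u)\le H+uC^b$. Assumption 1 gives $\bar C-C^b\ge\gamma$ and $C^b-C\le\min\{g-\gamma,\rho\}$. Since $R\ge0$,
$$E(u)\le H-(u-\lambda)(\bar C-C^b)+\lambda(C^b-C)\le H-\gamma u+\lambda\min\{g,\rho+\gamma\}.\tag{11}$$
For $u\le\bar B$, Claim 1 gives
$$E(u)\le\alpha_h\Psi(u)-(u-\lambda)g.\tag{12}$$

Suppose first that $u\ge B$ and $\min\{g,\rho+\gamma\}\le\alpha_h\gamma\log(u/B)$. Since $H-\gamma u\le0$ and $\alpha_h\le1$, inequalities (11) and (7) give
$$E(u)\le\alpha_h\big(H-\gamma u+\gamma\lambda\log(u/B)\big)\le\alpha_h\Psi(\lambda).$$
This case includes every $u>\bar B$, because $\frac12\gamma\log(\bar B/B)=\rho+\gamma$.

In all remaining cases, $u\le\bar B$ and $g\ge\alpha_h\Psi'(u)$. Then (12) and convexity give
$$E(u)\le\alpha_h\big(\Psi(u)-(u-\lambda)\Psi'(u)\big)\le\alpha_h\Psi(\lambda).\qquad∎$$

### B.4 Proof of Lemma 8

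Hold the plan and its weights fixed, and take expectations over a fresh episode of its policy. All sums below run over the steps at which a non-baseline option is drawn. At such a step, $o$, $x$, $y'$ and $v'$ have the meanings in (2). Define
$$W=\mathbb E\sum\beta_x(y'),\qquad G=\mathbb E\sum\big(2\beta_x(v')+b(\beta_x(y'))\big).$$
Accuracy and (2) imply
$$y_o-P_xy'\le1+2\beta_x(y'),\qquad r(x)+P_xv'-v_o\le2\beta_x(v')+b(\beta_x(y')).\tag{13}$$
The true objective cost of the baseline option is at most its value $v_o$. Telescoping the second inequality therefore gives
$$V_r^\pi(s_1)-v_1(s_1,0)\le G.$$

**Total variance.** Let $z$ denote either $y$ or $H-v$, and let $M$ be the corresponding range parameter, so that $0\le z\le M$. By (13), $z_o-P_xz'\le d_o$, where $d_o\ge0$ is the corresponding right side. Hence
$$\sigma_x^2(z')=P_x(z'^2)-(P_xz')^2\le P_x(z'^2)-z_o^2+2Md_o.$$

Let $U_h$ be the expectation of $z_h(s_h,\lambda_h)^2$ times the indicator that no switch to $\pi_b$ occurred before step $h$. Jensen's inequality gives $z_h(s,\lambda)^2\le\mathbb E_{o\sim q}z_o^2$, and the baseline option has $z_o\le H$. The expected contribution of $P_x(z'^2)-z_o^2$ at step $h$ is thus at most
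$$U_{h+1}-U_h+H^2\Pr(\text{switch at step }h).$$
Since $U_{H+1}\le H^2\Pr(\text{no switch})$, summing gives $\mathbb E\sum\sigma^2_x(z')\le H^2+2M\,\mathbb E\sum d_o$. For the two choices of $z$, this reads
$$\mathbb E\sum\sigma_x^2(y')\le3H^2+4HW,\qquad\mathbb E\sum\sigma_x^2(v')\le H^2+4\bar BHG.\tag{14}$$

**Solving for $W$ and $G$.** Note that $\mathbb E\sum w(x)\le Y$. By (5), (14) and the Cauchy–Schwarz inequality,
$$W\lesssim\sqrt{Y(H^2+HW)}+HY,$$
$$G\lesssim\sqrt{Y(H^2+\bar BHG)}+\bar BHY+\mathbb E\sum b(\beta_x(y')).$$
An inequality $X\le a+a'\sqrt X$ with $X,a,a'\ge0$ implies $X\le2a+a'^2$. Therefore
$$W\lesssim H(\sqrt Y+Y),\qquad G\lesssim H\sqrt Y+\bar BHY+\mathbb E\sum b(\beta_x(y')).$$

Since $b(\beta)\le3\bar B\beta$, we obtain $G\lesssim\bar BH(\sqrt Y+Y)$.

For the other bound, the definition of $b$ gives $b(\beta)\le9B\beta+18\bar BB\beta^2$, and (5) gives $\beta_x(y')^2\lesssim H^2w(x)$. The expected total bonus is thus $\lesssim BW+\bar BBH^2Y$. It follows that $G\lesssim BH\sqrt Y+\bar BBH^2Y$. ∎

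### B.5 Proof of Theorem 3

Work on the event of Proposition 5. All policies are safe by Proposition 6. Put $Y_t=\sum_xp_t(x)w_t(x)$, so that
$$\sum_tY_t\lesssim DL^3,\qquad\sum_t\sqrt{Y_t}\lesssim\sqrt{KDL^3}.$$
Each round has at most two episodes. Lemma 7 and the first bound in Lemma 8 give
$$R(K)\lesssim BH\sqrt{KDL^3}+\bar BBH^2DL^3.$$

The regret of an episode in round $t$ is also $\lesssim\bar BH\sqrt{Y_t}$. For $Y_t\le1$, this follows from the second bound in Lemma 8. For $Y_t>1$, it holds because the regret of an episode is at most $H$. Hence $R(K)\lesssim\bar BH\sqrt{KDL^3}$. Substituting the values of $B$, $\bar B$ and $D$ completes the proof. ∎

### B.6 Proof of Theorem 4

We give one construction for each term. In both, $H_1=\lfloor H/2\rfloor\ge H/3$. Costs are incurred only in absorbing states, and only during the last $H_1$ steps. We name an absorbing state by its per-step costs $(r,c)$.

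The baseline always takes action $0$, and $C^b$ is its exact remaining constraint cost. Unspecified thresholds equal $2H$. At unspecified steps and states, every action stays in place at no cost.

**The leading term.** Use a waiting state $s_1$, the absorbing states $(1,\frac12)$, $(0,1)$ and $(0,0)$, and $S-4$ further states. A *context* is one of these further states together with a step in $\{2,\dots,H-H_1\}$. There are $I\ge SH/20$ contexts. The transitions from $s_1$ ignore the action and are chosen so that each episode enters exactly one context, uniformly at random.

Set
$$A'=A-1,\qquad g=\gamma/H_1\le1/8,\qquad\varepsilon=\min\Big\{g,\ \tfrac17\sqrt{IA'/K}\Big\}.$$
Each context $j$ has threshold $H_1/2+\gamma$ and a hidden action $\theta_j\in[A']$. Action $0$ leads to $(1,\frac12)$. An action $a\in[A']$ leads to $(0,1)$ with probability $\frac12+g+\varepsilon\mathbf 1\{a\ne\theta_j\}$, and to $(0,0)$ otherwise.

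The baseline minimizes the constraint cost, so Assumption 1 holds for every $\rho\ge0$. Always choosing the hidden action is safe, so $V^*=0$.

Let $q_{kj}(a)$ be the probability that $\pi_k$ takes action $a$, given that context $j$ is entered. If $\pi_k$ is safe, averaging (1) over the histories ending in $j$ gives
$$g\,(1-q_{kj}(0))+\varepsilon\,(1-q_{kj}(0)-q_{kj}(\theta_j))\le g.$$
Since $\varepsilon\le g$, it follows that $q_{kj}(0)\ge\frac{\varepsilon}{2g}(1-q_{kj}(\theta_j))$. Put $T_j(a)=\sum_kq_{kj}(a)$. When all the policies are safe,
$$R(K)\ge\frac{H_1\varepsilon}{2g}\,U,\qquad\text{where}\quad U=\frac1I\sum_j\big(K-T_j(\theta_j)\big)\in[0,K].\tag{15}$$

Fix $j$ and the hidden actions of the other contexts. Let $\mathbb P_a$ be the law of the interaction when $\theta_j=a$. Let $\mathbb P_0$ be its law when every nonzero action in context $j$ has parameter $\frac12+g+\varepsilon$.

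Under $\mathbb P_0$, the expected number of plays of $a$ in context $j$ is $\mathbb E_0T_j(a)/I$. The chain rule and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le5\varepsilon^2\,\mathbb E_0T_j(a)/I.$$
Using Pinsker's inequality, Jensen's inequality and $\sum_aT_j(a)\le K$, we get
$$\frac1{A'}\sum_{a\in[A']}\mathbb E_aT_j(a)\le\frac K{A'}+K\sqrt{\frac{5\varepsilon^2K}{2IA'}}\le\frac{3K}4.$$

Averaging over all hidden actions shows that some instance has $\mathbb EU\ge K/4$. On that instance, $\Pr(U\ge K/8)\ge1/7$. Intersecting with the safety event and using (15), we have with probability at least $1/14$
$$R(K)\ge\frac{H_1\varepsilon K}{16g}\gtrsim\min\Big\{HK,\ \frac H\gamma\sqrt{H^3SAK}\Big\}.\tag{16}$$

**The exponential term.** If $m=0$, the theorem follows from (16), so let $m\ge1$. The definition of $m$ gives $m\le H-H_1$ and $2\gamma m\le\min\{\rho,H_1\}$.

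Use the state $s_1$ and the absorbing states $(1,1)$, $(1,0)$ and $(0,0)$. At $s_1$ and step $h\le m$:

- The threshold is $2\gamma(h-1)+\gamma$.
- Action $0$ *exits*. It leads to $(1,1)$ with probability $2\gamma(h-1)/H_1$ and to $(1,0)$ otherwise, so its constraint cost is $2\gamma(h-1)$.
- Every other action *advances*. For $h<m$, it stays at $s_1$. For $h=m$, it leads to $(0,0)$ in the *good* model and to $(1,1)$ in the *bad* model.

Both models satisfy Assumption 1, with identical inputs to the learner. Say that an episode *passes* if it advances at step $m$. A policy has the same passing probability in both models, and the observations have the same law until the first pass.

In the bad model, advancing at step $h$ has expected constraint cost at least $2\gamma h$, whatever the policy does later. A safe policy therefore advances with probability at most $1/2$ after each history. Its passing probability is at most $2^{-m}$.

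Let $K'=\min\{K,2^{m-1}\}$. Let $\mathcal E$ be the event that each of the first $K'$ policies has passing probability at most $2^{-m}$, and that none of these episodes passes. In the bad model,
$$\Pr(\mathcal E)\ge1-\tfrac1{14}-K'2^{-m}\ge\tfrac37.$$
No pass occurs on $\mathcal E$, so this event has the same probability in the good model.

In the good model, always advancing is safe and has objective cost zero. On $\mathcal E$, each of the first $K'$ policies has objective cost at least $H_1/2$. Hence
$$R(K)\ge H_1K'/2\gtrsim H\min\{K,2^m\}.$$
Choosing whichever of the two constructions gives the larger bound proves the theorem. ∎
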